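# The Probability of Below-Average Empirical Risk under Relative Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In empirical risk minimization with relative entropy regularization, models are drawn from a Gibbs measure built on a σ-finite reference measure. This paper studies the probability that the empirical risk of such a model does not exceed its expectation, as the regularization factor vanishes. Without any smoothness assumption, the possible limits are shown to be exactly the points of $[1/2,1]$. The limit is $1$ if and only if the reference measure of the sublevel sets of the empirical risk is slowly varying. It is $1/2$ if and only if the empirical risk is asymptotically normal. Each intermediate value is equivalent to regular variation with one specific index. The proof also shows that a steep natural exponential family whose means are $p$-quantiles, for one fixed $p$, is normal, gamma, or reflected gamma.

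## I. Introduction

Empirical risk minimization with relative entropy regularization (ERM-RER) selects a probability measure on the models. Its solution is a Gibbs measure, determined by a reference measure $Q$ and a regularization factor $\lambda$. Perlaza, Bisson, Esnaola, Jean-Marie, and Rini [1] developed this theory for σ-finite $Q$. To describe how the solution concentrates, they introduced the set of models whose empirical risk is at most the expected empirical risk. Its Gibbs probability, denoted here by $\Pi(\lambda)$, is the probability that one run of the Gibbs algorithm does at least as well as its average.

According to [1, Theorem 11], $\Pi(\lambda)\to1$ as $\lambda\to0$. This holds when the minimizers have positive reference measure, but not in general. For least squares in two parameters with the Lebesgue reference measure, $\Pi(\lambda)=1-1/e$ for every $\lambda$. This raises the question answered here: *which limits can $\Pi$ have, and what does the limit reveal about the learning problem?*

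One direction is classical. If the measure of the $\epsilon$-optimal models is regularly varying with index $\alpha>0$, Karamata's theorem [2] gives a gamma limit law for the empirical risk, and hence a limit for $\Pi$. For analytic models, $\alpha$ is the learning coefficient of singular learning theory [3]. The contribution of this paper is the converse, which is a Mercerian theorem in the terminology of [4, Chapter 5]. Balkema, Klüppelberg, and Resnick [5] showed that nondegenerate limit laws of exponential families are of normal or gamma type. They assume that the whole law converges. Here, convergence of the single number $\Pi(\lambda)$ to a limit below one is shown to force that convergence.

The closest work on quantiles is by Letac, Mattner, and Piccioni [6] and by Piccioni, Kołodziejek, and Letac [7]. They characterize the normal and gamma families by requiring a quantile to be a prescribed function of the natural parameter, which leads to a linear convolution equation. When the quantile is required to be the mean, the threshold depends on the unknown measure and the problem is nonlinear. It is conjectured in [6] that equality of mean and median characterizes the normal family. Bar-Lev and Hoessly [8] prove this when the equality holds for every sample size. Corollary 2 below treats every quantile level. The median is its easiest case, and most of the work concerns the other levels.

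Section II fixes the notation, and Section III states the main result. Section IV introduces the rigidity theorem on which it rests. Section V proves that theorem by constructing functionals that are monotone under exponential tilting. Section VI concludes.

## II. The ERM-RER Problem

### A. Notation and Main Assumptions

Fix a dataset $\boldsymbol z$, a set of models $\mathcal M\subseteq\mathbb R^d$, a Borel empirical risk $\mathsf L_{\boldsymbol z}:\mathcal M\to[0,\infty]$, and a σ-finite measure $Q$ on $\mathcal M$. Two assumptions are made:

- The function $e^{-\mathsf L_{\boldsymbol z}/\lambda}$ is $Q$-integrable for some $\lambda>0$.
- The risk is separable in the sense of [1]: it is not $Q$-almost everywhere constant on the set where it is finite.

For small $\lambda$, the probability measure minimizing $\int\mathsf L_{\boldsymbol z}\,dP+\lambda D(P\|Q)$ is $P^{(Q,\lambda)}\propto e^{-\mathsf L_{\boldsymbol z}/\lambda}Q$ [1, Theorem 3]. Let $\mathsf R(\lambda)=\int\mathsf L_{\boldsymbol z}\,dP^{(Q,\lambda)}$, let $\delta^\star$ be the $Q$-essential infimum of $\mathsf L_{\boldsymbol z}$, and define

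$$\mathcal N_{Q,\boldsymbol z}(\lambda)=\{\mathsf L_{\boldsymbol z}\le\mathsf R(\lambda)\},\qquad \Pi(\lambda)=P^{(Q,\lambda)}\big(\mathcal N_{Q,\boldsymbol z}(\lambda)\big),\qquad U(\epsilon)=Q(\mathsf L_{\boldsymbol z}\le\delta^\star+\epsilon).$$

### B. Exponential Families

Let $\mu$ be a measure on $\mathbb R$ that is not concentrated at one point, and let $K(t)=\log\int e^{tx}d\mu(x)$. Assume that the interior $T$ of $\{K<\infty\}$ is nonempty. The family generated by $\mu$ consists of the laws $P_t=e^{tx-K(t)}\mu$, $t\in T$. For $X\sim P_t$, write

$$m=\mathbb EX,\quad Y=X-m,\quad \sigma^2=\mathbb EY^2,\quad a=\mathbb EY_+=\mathbb EY_-,\quad b_\pm=\mathbb EY_\pm^2,$$

and $p(t)=1-q(t)=P_t(Y\le0)$. The *normalization* $P_t^\circ$ is the law of $Y/a$.

For ERM-RER, $\mu$ is the image under $\mathsf L_{\boldsymbol z}-\delta^\star$ of the restriction of $Q$ to $\{\mathsf L_{\boldsymbol z}<\infty\}$, and $t=-1/\lambda$. Then $m(t)=\mathsf R(\lambda)-\delta^\star$ and $p(t)=\Pi(\lambda)$. Since $\min\operatorname{supp}\mu=0$, it holds that $0<a\le m\to0$ as $t\to-\infty$.

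**Lemma 1.** *In every such family, $m'=\sigma^2=b_++b_-$, the function $a$ is locally Lipschitz, and almost everywhere*

$$a'=b_+-q\sigma^2=p\sigma^2-b_-=pb_+-qb_-,\qquad b_-'=2a\sigma^2-\mathbb EY_-^3. \tag{1}$$

*Moreover,*

$$a^2\le pb_-,\qquad a^2\le qb_+,\qquad 2a\le\sigma. \tag{2}$$

*Proof:* For $\varphi(y)=y$, $y_+$, or $y_-^2$, the derivative of $\mathbb E\varphi(Y)$ is $\mathbb E[Y\varphi(Y)]-\sigma^2\mathbb E\varphi'(Y)$, except possibly at the countably many $t$ for which $m(t)$ is an atom. The bounds in (2) follow from the Cauchy–Schwarz inequality. ∎

## III. Concentration of Probability

Let $\Gamma_\alpha$ have the gamma density $g(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, and set

$$\psi(\alpha)=\Pr(\Gamma_\alpha\le\alpha),\qquad \psi(0)=1,\qquad\psi(\infty)=1/2.$$

The function $\psi$ is continuous on $[0,\infty]$, and $\psi(1)=1-1/e$. It is strictly decreasing, a known fact that is recovered in Section IV. In the main theorem, all limits in $\lambda$ and $\epsilon$ are taken at $0^+$.

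**Theorem 1.**

*(a) If $\Pi(\lambda)$ converges, its limit belongs to $[1/2,1]$.*

*(b) For each $\alpha\in[0,\infty)$, the following are equivalent:*

1. $\Pi(\lambda)\to\psi(\alpha)$;
2. $(\mathsf R(\lambda)-\delta^\star)/\lambda\to\alpha$;
3. $U(c\epsilon)/U(\epsilon)\to c^\alpha$ *for all* $c>0$.

*If these hold with $\alpha>0$, then $(\mathsf L_{\boldsymbol z}-\delta^\star)/\lambda$ converges in law to $\Gamma_\alpha$ under $P^{(Q,\lambda)}$.*

*(c) $\Pi(\lambda)\to1/2$ if and only if the empirical risk, standardized by its mean and variance under $P^{(Q,\lambda)}$, converges in law to a standard normal variable. In that case, $(\mathsf R(\lambda)-\delta^\star)/\lambda\to\infty$.*

*Proof:* See Appendix A. ∎

The case $\alpha=0$ gives the exact range of validity of [1, Theorem 11].

**Corollary 1.** *$\Pi(\lambda)\to1$ if and only if $U$ is slowly varying at zero.*

This covers the consistent reference measures of [1], for which $U(0)>0$, and also cases such as $U(\epsilon)\sim1/\log(1/\epsilon)$.

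**Example 1.** For full-rank least squares in $\mathbb R^d$ and a reference measure with a continuous positive density, $U(\epsilon)\sim C\epsilon^{d/2}$. Hence $\Pi(\lambda)\to\psi(d/2)$.

**Example 2.** Let $\mathcal M=(0,\infty)$ and $\mathsf L_{\boldsymbol z}(x)=x$. The measure $x^{\alpha-1}dx$ gives $\Pi\equiv\psi(\alpha)$. The measure $x^{-3/2}e^{-1/x}dx$ has $K(t)=\text{const}-2\sqrt{-t}$, which gives a normal limit. With Corollary 1, every point of $[1/2,1]$ therefore occurs as a limit. The measure $\sum_{j\ge1}2^{-j}\delta_{2^{-j}}$ violates condition 3 for every $\alpha$, and $\mathsf R(\lambda)/\lambda$ stays bounded. For this measure, $\Pi$ has no limit.

## IV. Invariant Sets

The first step is to show that bounds on $p(t)$ alone give uniform exponential moments.

**Lemma 2.** *For each $p_1\in(0,1)$, there exist $C,h_0>0$ with the following property. Let $0\le h\le h_0$ and $t_1=t+h/a(t)\in T$. If $P_r(X<m(r))\le p_1$ for all $r\in[t,t_1]$, then*

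$$m(t_1)-m(t)\le Ca(t),\qquad \mathbb E_t\,e^{hY/a}\le e^{Ch}.$$

*The reflected statement, with $X$ and $t$ replaced by $-X$ and $-t$, also holds.*

*Proof:* Normalize so that $t=0$, $m(0)=0$, and $a(0)=1$. Choose $C,h_0$ with $e^{-2Ch_0}(1-2/C)>p_1$. Convexity of $K$ gives $\mathbb E_0e^{rX}\le e^{rm(r)}$. If $m(r)=C$ for some $r\in[0,h]$, then Markov's inequality and $\mathbb E_0|X|=2$ yield

$$P_r(X<C)\ge e^{-2Cr}P_0(|X|<C)>p_1,$$

which is a contradiction. ∎

**Definition 1.** Let $p\in(0,1)$. A nonempty weakly closed set $\mathcal C$ of laws with $\mathbb EY=0$ and $\mathbb EY_+=1$ is *$p$-invariant* if there exist $h_0,M>0$ such that every $P\in\mathcal C$ satisfies:

- (C1) $\mathbb Ee^{h_0|Y|}\le M$;
- (C2) for $|h|<h_0$, the normalization of the tilt of $P$ by $e^{hY}$ belongs to $\mathcal C$;
- (C3) $P(Y<0)\le p\le P(Y\le0)$.

Such a set is compact, and all moments are continuous on it. Reflection maps $p$-invariant sets to $(1-p)$-invariant sets.

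Let $\Gamma_\alpha^\circ$ be the normalized gamma law, and let $\Gamma_\infty^\circ$ be the normalized normal law. Given $p\in[1/2,1)$, choose by continuity a solution of $\psi(\alpha)=p$ such that

$$\alpha=\infty\ \text{ if }p=\tfrac12,\qquad \alpha\in[1,\infty)\ \text{ if }\tfrac12<p\le1-\tfrac1e,\qquad\alpha\in(0,1)\ \text{ otherwise}. \tag{3}$$

**Theorem 2.** *For $p\in[1/2,1)$, the only $p$-invariant set is $\{\Gamma^\circ_\alpha\}$, with $\alpha$ as in (3).*

*Proof:* See Section V. ∎

Every singleton $\{\Gamma_\alpha^\circ\}$ is $\psi(\alpha)$-invariant. These laws are distinct, and none is a reflected gamma law. Theorem 2 thus shows that $\psi$ is a decreasing bijection from $[0,\infty]$ onto $[1/2,1]$.

A family is *steep* if $|m|\to\infty$ at each finite endpoint of $T$.

**Corollary 2.** *Suppose that, for some $p\in(0,1)$, the mean of every member of a steep family is a $p$-quantile of that member. Up to translation, the family is normal if $p=1/2$, gamma with shape $\psi^{-1}(p)$ if $p>1/2$, and reflected gamma with shape $\psi^{-1}(1-p)$ if $p<1/2$.*

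*Proof:* Lemma 2 and steepness imply that $[t-h_0/a,t+h_0/a]\subset T$ for all $t\in T$. By Lemma 2 again, the closure of $\{P_t^\circ:t\in T\}$ is $p$-invariant. ∎

## V. Monotone Functionals

In this section and in Appendices B–E, $\mathcal C$ is $p$-invariant, $p\ge1/2$, and $q=1-p$. The family $(P_t)$ is generated by some $P\in\mathcal C$, and $C$ denotes positive constants depending only on $\mathcal C$.

### A. The Tilting Flow

**Lemma 3.**

*(a) For all $t\in T$, $P_t^\circ\in\mathcal C$ and $\sigma\le Ca$. The time $\tau=\int_0^ta$ maps $T$ onto $\mathbb R$, and $(\tau,P)\mapsto P_t^\circ$ is a continuous flow on $\mathcal C$.*

*(b) Each $P_t$ is concentrated on the open interval $m(T)$, where it has a continuous positive density $f_t$. For all $t,r\in T$,*

$$p(t)=p,\qquad f_t(m(t))=\frac{a(t)}{\sigma^2(t)},\qquad f_t(m(r))\le\frac1{4a(r)}. \tag{4}$$

*(c) On $[-1/C,1/C]$, it holds that $1/C\le f_0\le C$. The map $P\mapsto f_0$ is continuous from $\mathcal C$ to $L^1(\mathbb R)$.*

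*Proof:* See Appendix B. ∎

The next lemma is a form of LaSalle's invariance principle [9].

**Lemma 4.** *Let $\mathcal E:\mathcal C\to\mathbb R$ be continuous and nondecreasing along orbits. If the only orbit on which $\mathcal E$ can be constant is a fixed point $P^*$, then $\mathcal C=\{P^*\}$.*

*Proof:* The forward and backward limit sets of an orbit are nonempty and invariant, and $\mathcal E$ is constant on each. Both therefore equal $\{P^*\}$. Hence $\mathcal E$ has the same limit at both ends of the orbit, and so it is constant on the orbit. ∎

### B. Two Functionals of the Quantile Function

Let $y(u)$, $0<u<1$, be the quantile function of $Y$, and let $A(u)=\int_u^1y\ge0$. Integrals without a differential are with respect to $u$. Then $y(p)=0$. Since $\partial_tP_t(X\le x)=-\mathbb E[Y;X>x]$, implicit differentiation gives

$$\partial_ty=A\,\partial_uy-\sigma^2. \tag{5}$$

The function $y$ is compared with one of two profiles $\eta$, each vanishing at $u=p$:

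- The *gamma profile* is the quantile function of $\Gamma_\alpha-\alpha$. For it, set $\zeta=\alpha+\eta$.
- The *half-normal profile* is the quantile function of $S|N|$, where $N$ is standard normal and the independent sign $S$ equals $-1$ with probability $p$. For it, set $\zeta=1$.

Let $\bar A(u)=\int_u^1\eta$ for $u>p$ and $\bar A(u)=-\int_0^u\eta$ for $u<p$. Both profiles satisfy the Stein identity [10]

$$\zeta\,du=\bar A\,d\eta. \tag{6}$$

Define

$$k=\eta/y>0,\qquad \Psi_0=-\int_0^1\eta\log|y|,\qquad \Psi_1=\int_0^1\eta k .$$

By Lemma 3(c), $k\le C(1+|\eta|)/a$ and $1/k\le C(a+|y|)$. Together with (C1), this makes both functionals continuous on $\mathcal C$. Since $A\le\sigma\sqrt{\min(u,1-u)}$, it also holds that

$$(1+\eta^2)A\le C\sigma\min(u,1-u)^{1/4}\le C\sigma e^{-h_0|y|/(4a)}. \tag{7}$$

By (5), (7), and Fubini's theorem, both functionals are locally absolutely continuous in $t$ and can be differentiated under the integral. The same holds for the integrals over $(0,p)$. Statements about derivatives are understood almost everywhere.

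Let

$$\chi(x)=\begin{cases}x^2-1-2x\log x,&x\ge1,\\ (1-x^2)(1-x)^2/(2x),&0<x<1.\end{cases}$$

This function is continuous, and positive except at $x=1$. Set

$$v=\int_0^1\eta^2,\qquad\beta=\frac{\sigma}{\sqrt v},\qquad\mathcal D=\int_0^1\eta^2\chi\Big(\frac{y}{\beta\eta}\Big).$$

The functional $\mathcal D$ is scale invariant, is lower semicontinuous on $\mathcal C$ by Fatou's lemma, and vanishes only if $y=\beta\eta$.

**Lemma 5.** *For either profile, $\Psi_0'\ge\beta^2\int_0^1(v-\zeta)k+\beta\mathcal D$.*

*Proof:* See Appendix C. ∎

**Lemma 6.** *For the gamma profile with $\alpha\ge1$, $\Psi_1'\ge0$.*

*Proof:* See Appendix D. ∎

For $\alpha<1$, the proof of Lemma 6 fails. In that range, an entropy above the mean is combined with the part of $\Psi_1$ below the mean.

**Lemma 7.** *If $p>1-1/e$, there exists a functional satisfying the hypotheses of Lemma 4 with $P^*=\Gamma_\alpha^\circ$.*

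*Proof:* See Appendix E. ∎

### C. Proof of Theorem 2

For the half-normal profile, $v=\zeta=1$, so Lemma 5 gives $\Psi_0'\ge\beta\mathcal D$. If $p=1/2$, this profile is normal and $\int_0^1\eta=0$. Then $\Psi_0$ is scale invariant, and Lemma 4 applies to it.

Let $1/2<p\le1-1/e$. The density of $S|N|$ now jumps at zero, whereas the densities in $\mathcal C$ do not. By compactness, $\mathcal D\ge1/C$ on $\mathcal C$. Since $\beta\ge2a$, it follows that $\Psi_0\to\infty$ as $\tau\to\infty$. On the other hand, by scaling,

$$\Psi_0=(p-q)\sqrt{2/\pi}\,\log a+O(1).$$

Hence $a\to\infty$ as $\tau\to\infty$.

Switch to the gamma profile. The function $\Psi_1$ is nondecreasing by Lemma 6, and $|\Psi_1|\le C/a\to0$. Therefore $\Psi_1\le0$ throughout. Since $v-\zeta=-\eta$, Lemma 5 gives

$$\Psi_0'\ge-\beta^2\Psi_1+\beta\mathcal D\ge\beta\mathcal D.$$

For this profile $\Psi_0$ is scale invariant, so Lemma 4 applies again.

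The case $p>1-1/e$ follows from Lemmas 7 and 4. ∎

## VI. Conclusions and Final Remarks

The limits of the Gibbs probability of $\mathcal N_{Q,\boldsymbol z}(\lambda)$ have been classified for σ-finite reference measures and measurable empirical risks. Whenever the limit exists, it is at least $1/2$, and

$$\lim_{\lambda\to0^+}\frac{\mathsf R(\lambda)-\delta^\star}{\lambda}=\psi^{-1}\Big(\lim_{\lambda\to0^+}\Pi(\lambda)\Big).$$

Thus, how often the Gibbs algorithm beats its own average determines the learning coefficient. The argument uses compactness and gives no rate of convergence. It also leaves open whether $\limsup_{\lambda\to0^+}\Pi(\lambda)\ge1/2$ when $\Pi$ does not converge.

## Appendix A: Proof of Theorem 1

All limits are taken as $t\to-\infty$. Karamata's theorem [2, Section XIII.5] states that, for $\alpha\ge0$, condition 3 is equivalent to

$$e^{K(ct)-K(t)}\to c^{-\alpha}\quad\text{for all }c>0. \tag{8}$$

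Condition 2 reads $|t|K'(t)\to\alpha$. It gives (8) by integration, and hence condition 3.

Assume condition 3. If $\alpha>0$, then by (8) the moment generating function of $|t|X$ converges near zero to that of $\Gamma_\alpha$. The laws and the means converge, which gives condition 1. If $\alpha=0$, Markov's inequality and the monotonicity of $e^{tx}$ give, for every $c>1$,

$$q(t)\le\frac1c+\frac{U(cm)-U(m)}{U(m)}\to\frac1c .$$

So condition 1 holds in this case too.

For the remaining claims, assume that $p(t)\to p\in[0,1]$.

*The case $p=1$.* The reflected form of Lemma 2 gives $b_-=O(a^2)$, while $b_+\ge a^2/q(t)$. By (1),

$$-(1/a)'=a'/a^2\to\infty,\qquad a'/m'=b_+/\sigma^2-q(t)\to1.$$

Integration yields $|t|a\to0$ and $a/m\to1$. Thus condition 2 holds with $\alpha=0$.

*The case $p<1$.* Choose $t_0\in T$ and $p_1<1$ such that $p(t)\le p_1$ for $t\le t_0$. Eventually $m(t_0)-m(t)>Ca(t)$, so Lemma 2 forces

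$$t+h_0/a(t)<t_0,\qquad\mathbb E_te^{h_0Y/a}\le e^{Ch_0}. \tag{9}$$

If $p=0$, then $b_+=O(a^2)$ and $b_-\ge a^2/p(t)$. By (1), $a'<0$ near $-\infty$. This is impossible, because $a>0$ and $a\to0$.

If $0<p<1$, the reflected form of Lemma 2 applies as well. The set of limit points of $P_t^\circ$ is then nonempty and closed, and it satisfies (C1) and (C3). It satisfies (C2) because (9) implies $t+h/a(t)\to-\infty$ for $|h|<h_0$. By Theorem 2, $P_t^\circ$ converges, with all its moments, to a normalized gamma, normal, or reflected gamma law.

Write $\bar a=\mathbb E(\Gamma_\alpha-\alpha)_+$. In the gamma family, $b_+/\sigma^2-q=a'/m'=\bar a/\alpha$. In the reflected family, this quantity is $-\bar a/\alpha$. Three cases remain.

- If $p<1/2$, then $a'<0$ near $-\infty$, which is again impossible. This proves (a).
- If $p=\psi(\alpha)>1/2$, then $a/m\to\bar a/\alpha$ and $\sigma^2/a^2\to\alpha/\bar a^2$. Hence $-(1/m)'=\sigma^2/m^2\to1/\alpha$, so $|t|m\to\alpha$. This completes (b).
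- If $p=1/2$, the limit law is normal. Since $X\ge0$, this forces $\sigma/m\to0$. Hence $(1/m)'\to0$ and $|t|m\to\infty$. The converse in (c) is immediate. ∎

## Appendix B: Proof of Lemma 3

The set of $t\in T$ with $P_t^\circ\in\mathcal C$ is closed in $T$, and it is open by (C2). It therefore equals $T$. By (C1), $\sigma\le Ca$ and $\operatorname{dist}(t,\partial T)\ge h_0/a(t)$. By (1), $|(1/a)'|\le C$. Hence $a$ is not integrable near either end of $T$, finite or infinite. The flow property holds because $a\,dt$ is unchanged by increasing affine transformations of $X$.

Let $P^{(n)}\to P$ in $\mathcal C$, with log-partition functions $K_n$ and $K$. By (C1), $K_n\to K$ near zero. Convergence near $t$ extends to $|r-t|<h_0/a(t)$, again by (C1). Thus $K_n\to K$ locally uniformly on $T$, and the same holds for $m$, $\sigma$, and $a$. This proves continuity of the flow.

The density is obtained by differentiating the quantile relation, as in [6], [7]. Apply (C3) at $r$, and let $r\downarrow t$ and $r\uparrow t$. Since $P_r\to P_t$ in total variation,

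$$P_t(X\le m(t))\le p\le P_t(X<m(t)).$$

So $p(t)=p$, and $m(T)$ contains no atom. Consequently,

$$P_t(X\le m(r))=p+\int_t^r\mathbb E_{r'}[X-m(r');X>m(r)]\,dr'.$$

The integrand tends to $a(t)$ as $r\to t$. Hence the distribution function of $P_t$ has derivative $a(t)/\sigma^2(t)$ at $m(t)$. Changing the tilt gives

$$f_t(m(r))=e^{(t-r)m(r)+K(r)-K(t)}\,a(r)/\sigma^2(r). \tag{10}$$

The exponent is nonpositive by convexity, which with (2) proves (4).

Suppose that $x^*=\sup m(T)$ is finite. Then $\sup T=\infty$, because $m'\ge4a^2$ is not integrable at a finite endpoint. Any mass on $[x^*,\infty)$ would give $P_t(X<x^*)\to0$ as $t\to\infty$, contradicting $p(t)=p$. The lower end is symmetric, so (b) holds.

The bounds in (c) follow from (10) for small $|r|$. The same formula gives pointwise convergence of the densities on $m(T)$, and Scheffé's lemma gives convergence in $L^1$. ∎

## Appendix C: Proof of Lemma 5

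By (5), $\Psi_0'=\sigma^2\int_0^1k-\int_0^1kA\,dy$. By homogeneity, assume that $\beta=1$, so that $\sigma^2=v$. It suffices to prove

$$\int_p^1\zeta k-\int_p^1kA\,dy+\int_p^1(y^2-\eta^2)\ge\int_p^1\eta^2\chi(y/\eta). \tag{11}$$

Indeed, the same inequality on $(0,p)$ follows by reflection, and the sum of the two is the claim.

Tonelli's theorem and (6) give

$$\int_p^1kA\,dy=\int_p^1y(u)\int_p^u\log\frac{y(u)}{y(u')}\,d\eta(u')\,du,\qquad \int_p^1\zeta k=\int_p^1\eta(u)\int_p^uk(u')\,d\eta(u')\,du .$$

Fix $u$, and put $x=y(u)/\eta(u)$, $r=\eta(u')/\eta(u)\in(0,1)$, and $j=y(u)/y(u')$. Then $k(u')=rj/x$, and $j\ge1$ because $y$ is increasing. The contribution of $u$ to the left side of (11) is

$$\eta(u)^2\Big[x^2-1+\int_0^1\Big(\frac{rj}x-x\log j\Big)dr\Big].$$

Over $j\ge1$, the integrand is smallest at $j=\max(1,x^2/r)$. With this choice, the integral equals $-2x\log x$ if $x\ge1$, and $(1-x^4)/(2x)$ if $x<1$. In both cases the bracket equals $\chi(x)$. ∎

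## Appendix D: Proof of Lemma 6

For the gamma profile, use $\zeta\in(0,\infty)$ as a variable. Then $du=g\,d\zeta$, $\bar A=\zeta g$, $(\zeta g)_\zeta=-\eta g$, and $A_\zeta=-yg$. Two Hardy inequalities are needed. The first is equivalent to the classical weighted Poincaré inequality for the gamma law.

**Lemma 8.** *Let $B$ be locally absolutely continuous on $(0,L)$ and vanish at both ends, with $\int_0^LB_\zeta^2/g\,d\zeta<\infty$. Then*

$$\int_0^L\frac{B^2}{\zeta g}\,d\zeta\le c\int_0^L\frac{B_\zeta^2}{g}\,d\zeta,$$

*with $c=1$ if $L=\infty$, and $c=1/3$ if $L=\alpha\le1$.*

*Proof:* For a smooth function $\varphi>0$ and $\xi=\varphi_\zeta/(g\varphi)$,

$$0\le\frac{(B_\zeta-g\xi B)^2}{g}=\frac{B_\zeta^2}g-(\xi B^2)_\zeta+\frac{(\varphi_\zeta/g)_\zeta}{\varphi}B^2 .$$

Take $\varphi=\zeta g$ in the first case and $\varphi=|\eta|\zeta g$ in the second. The last coefficient is then $-1/(\zeta g)$ and $-(2+1/|\eta|)/(\zeta g)$, respectively, with $|\eta|\le1$ in the second case. By Cauchy–Schwarz, $B^2$ is $o(\zeta g)$ at $0$, $o(g)$ at $L=\infty$, and $o(|\eta|)$ at $L=\alpha$. So $\xi B^2$ vanishes at both ends, and integration proves the claim. ∎

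Let $w=A/g$, and let $I$ be $(0,p)$ or $(0,1)$. By (5) and integration by parts,

$$\Big(\int_I\eta k\Big)'=\sigma^2\int_Ik^2+\int_I\eta^2A\,d(1/y)=\int_I(\sigma^2k^2-2kw+\eta^2). \tag{12}$$

The boundary term $\eta kA$ vanishes at $u=p$, and at $u=0,1$ by (7). Identity (12) holds for every $\alpha>0$.

Since $\int_0^1ky=\int_0^1\eta=0$, the function $w$ can be replaced by $w-y$ when $I=(0,1)$. Completing the square gives

$$\Psi_1'\ge\alpha-\sigma^{-2}\int_0^1(w-y)^2.$$

As in the proof of Lemma 8, $A^2/g$ vanishes at $0$ and $\infty$. Therefore

$$-2\int_0^1wy=\int_0^\infty\frac{(A^2)_\zeta}g\,d\zeta=\int_0^1w^2\Big(\frac{\alpha-1}\zeta-1\Big).$$

For $\alpha\ge1$, Lemma 8 with $B=A$ now yields

$$\int_0^1(w-y)^2=\sigma^2+(\alpha-1)\int_0^1\frac{w^2}\zeta\le\alpha\sigma^2 .$$

Hence $\Psi_1'\ge0$. ∎

## Appendix E: Proof of Lemma 7

Here $\alpha<1$, $q<1/e<3/8$, and $\eta$ is the gamma profile.

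### A. Preliminaries

Set

$$\bar a=\int_p^1\eta=\alpha g(\alpha),\qquad\kappa=q\alpha/\bar a,\qquad\nu=p\alpha/\bar a-1 .$$

By (6), $\int_p^1\eta^2=\int_p^1\zeta=(1+\kappa)\bar a$ and $\int_0^p\eta^2=\int_0^p\zeta=\nu\bar a$. These constants satisfy

$$0<\nu\le\alpha<1,\qquad\kappa^2\le\alpha\le\nu(1+\nu). \tag{13}$$

Indeed, $|\eta|\le\alpha$ on $(0,p)$ gives $\nu\le\alpha$. Cauchy–Schwarz gives $\bar a\le p\nu$, which is $\alpha\le\nu(1+\nu)$. Finally, integrating $(\eta g)_\zeta$ over $(\alpha,\infty)$ and applying Jensen's inequality gives

$$q-\bar a=(1-\alpha)\int_p^1\frac{\eta}{\alpha+\eta}\le\frac{(1-\alpha)q}{1+\kappa}.$$

With $\bar a=q\alpha/\kappa$, this is $\kappa^2\le\alpha$.

Let $s=a/\bar a$. Rescale the flow time by a constant so that $d\tau=s\,dt$, and denote $d/d\tau$ by a dot. Define

$$V=\frac{\sigma^2}{\alpha s^2},\qquad\rho=\frac{b_-}{\nu\bar as^2},\qquad G=\alpha\frac{ds}{dm}.$$

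All three equal one for the gamma law. By (1),

$$G=1+\nu-\frac{\alpha b_-}{\bar a\sigma^2}=1+\nu-\frac{\nu\rho}V=\frac{\alpha b_+}{\bar a\sigma^2}-\kappa,\qquad\frac{\dot s}s=VG. \tag{14}$$

### B. Uniform Bounds

Let $\vartheta=1-a^2/(pb_-)\in[0,1)$. By (2), $b_-/\sigma^2\le q/(1-p\vartheta)$. At a maximizer of $\vartheta$ on $\mathcal C$, (1) and $\mathbb EY_-^3\ge b_-^2/a$ give

$$0=\Big(\log\frac{b_-}{a^2}\Big)'\le\frac{\sigma^2}a\Big(\frac{b_-}{\sigma^2}-2p\vartheta\Big).$$

So $x=p\vartheta<p$ satisfies $2x(1-x)\le q$. The concave function $2x(1-x)$ exceeds $q$ at $x=p$, and also at $x=2q/3$ because $q<3/8$. Hence

$$\vartheta\le\frac{2q}{3p}<\frac12\quad\text{on }\mathcal C. \tag{15}$$

This bound also holds for $\Gamma_\alpha^\circ$, since that law forms a $p$-invariant set.

By (14) and (15), $G\ge1+\nu-\kappa/(1-2q/3)\ge1+\nu-\kappa(1+q)$. By (13), $\kappa q=\kappa^2/(1+\nu+\kappa)\le\nu$. Therefore

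$$0<1-\kappa\le G\le1+\nu<2. \tag{16}$$

Since $s>0$, it follows that $m(T)$ is bounded below. Translate $X$ so that $\inf m(T)=0$. Then $a\le m$, so $\alpha s=\int_0^mG\,dm$. The ratio $\gamma=\alpha s/m$ thus satisfies

$$1-\kappa\le\gamma\le1+\nu,\qquad\dot\gamma=\gamma V(G-\gamma). \tag{17}$$

It is a continuous function on $\mathcal C$. This follows by dominated convergence from

$$\frac1{\gamma(0)}=\int_{-\infty}^0V(\tau)\exp\Big(-\int_\tau^0VG\,d\tau'\Big)d\tau,$$

because $V$ and $G$ are continuous and bounded between positive constants.

### C. The Part above the Mean

Consider the scale-invariant entropy

$$H=\frac1{\bar a}\int_m^\infty f_t(x)\log\big(f_t(x)\,x^{1-\alpha}s^\alpha\big)\,dx .$$

The function $a$ is increasing, so (4) gives $f_t\le1/(4a(t))$ above the mean. This bound, (C1), and the inequality $f|\log f|\le2\sqrt f$ for $f\le1$ justify differentiation under the integral. With Lemma 3(c) and the continuity of $\gamma$, they also show that $H$ is continuous on $\mathcal C$.

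Let $\hat{\mathbb E}$ denote expectation under the density $(x-m)_+f_t(x)/a$. Since $\partial_tf_t=(x-m)f_t$ and $m'f_t(m)=a$,

$$\dot H=\hat{\mathbb E}\log\frac{f_t(X)(X/m)^{1-\alpha}}{f_t(m)}+1+\kappa VG. \tag{18}$$

For $c>0$, let $Z(c)=\int_0^\infty r(1+r/\alpha)^{\alpha-1}e^{-cr}dr$. Then $Z(1)=\alpha$ and $-Z'(1)/Z(1)=1+\kappa$. In general, $-cZ'(c)/Z(c)$ is the mean of the density proportional to $r(r+c\alpha)^{\alpha-1}e^{-r}$. Because $\alpha<1$, these densities increase with $c$ in the likelihood ratio order. So $\log Z$ is concave in $\log c$, and $Z(c)\le\alpha c^{-1-\kappa}$.

Jensen's inequality and (4) now give

$$\hat{\mathbb E}\log\frac{f_t(X)(X/m)^{1-\alpha}e^{c\alpha Y/m}}{f_t(m)}\ge-\log\frac{m^2Z(c)}{\alpha^2\sigma^2}\ge\log(V\gamma^2)+(1+\kappa)\log c .$$

By (14), $\hat{\mathbb E}[\alpha Y/m]=\gamma V(G+\kappa)$. Take $c=(1+\kappa)/(\gamma V(G+\kappa))$ and substitute into (18). The result is

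$$\dot H\ge\kappa(V-1-\log V)+\kappa(V-1)(G-1)-(1-\kappa)\log\frac G\gamma+\omega(G), \tag{19}$$

where

$$\omega(G)=\kappa(G-1)+(1-\kappa)\log G-(1+\kappa)\log\frac{G+\kappa}{1+\kappa}.$$

Since $\omega(1)=0$ and

$$\frac{d\omega}{dG}=\frac{\kappa(G-1)(G-1+\kappa)}{G(G+\kappa)},$$

the bounds (16) imply $\omega(G)\ge0$.

To absorb the term $\log(G/\gamma)$, let $\Lambda=-\big((1+\nu)/\gamma+\log\gamma\big)/\nu$. By (17) and (14),

$$\dot\Lambda=\frac{(1+\nu-\gamma)V(G-\gamma)}{\nu\gamma}=\frac{\rho(G-\gamma)}\gamma+\frac{V(G-\gamma)^2}{\nu\gamma}.$$

Using $\log(G/\gamma)\le(G-\gamma)/\gamma$ and completing the square gives

$$\dot\Lambda-\log\frac G\gamma\ge-\frac{\nu(\rho-1)^2}{4V\gamma}.$$

Since $\gamma\ge1-\kappa$, inequality (19) becomes

$$\dot H+(1-\kappa)\dot\Lambda\ge\kappa(V-1-\log V)+\kappa(V-1)(G-1)-\frac{\nu(\rho-1)^2}{4V}. \tag{20}$$

### D. The Part below the Mean

The last two terms of (20) are controlled through the scale-invariant functionals

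$$J=\frac s{\bar a}\int_0^p\eta k,\qquad\Delta=\frac1{\bar a}\int_0^p\Big(\frac ys-\eta\Big)^2 .$$

Choose units in which $s=1$ at the time considered. On $(0,p)$, it holds that $\alpha=\zeta+|\eta|$ and $V\zeta k^2-2kw\ge-w^2/(V\zeta)$. So (12) and (14) give

$$\bar a\dot J\ge V\int_0^p|\eta|(k^2-Gk)+\nu\bar a-\frac1V\int_0^p\frac{w^2}\zeta. \tag{21}$$

Under the probability measure $|\eta|\,du/\bar a$ on $(0,p)$, the mean of $1/k$ is one. Hence the mean $\bar k$ of $k$ is at least one. Since $G<2$, the first integral in (21) is at least $\bar a(\bar k^2-G\bar k)\ge\bar a(1-G)$.

The function $B=A-\bar A$ vanishes at $\zeta=0$ and $\zeta=\alpha$. It satisfies $B_\zeta=-(y-\eta)g$ and $w=\zeta+B/g$. Expanding the square, integrating the cross term by parts, and applying Lemma 8 gives

$$\int_0^p\frac{w^2}\zeta=\nu\bar a+2\int_0^p\eta(y-\eta)+\int_0^\alpha\frac{B^2}{\zeta g}\,d\zeta\le b_--\frac23\bar a\Delta .$$

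By (14), inequality (21) therefore implies

$$\dot J\ge-(V-1)(G-1)+\frac{2\Delta}{3V}. \tag{22}$$

It remains to compare $\rho$ with $\Delta$. On $(0,p)$, the functions $y$ and $\eta$ have the same average $-\bar a/p$. Put $c=\bar a^2/p$. Their squared $L^2$ distances from that average are $v_1=b_--c$ and $v_0=\nu\bar a-c$. The triangle inequality gives $(\sqrt{v_1}-\sqrt{v_0})^2\le\bar a\Delta$, so

$$\nu(\rho-1)^2=\frac{(v_1-v_0)^2}{\bar a(c+v_0)}\le\frac{(\sqrt{v_0}+\sqrt{v_1})^2}{c+v_0}\,\Delta .$$

The last fraction is nondecreasing in each variable on $[0,c]^2$. By (15), $v_i/(c+v_i)\le2q/(3p)<1/2$ for $i=0,1$. Hence

$$\nu(\rho-1)^2\le\frac{8q}{3p}\,\Delta. \tag{23}$$

### E. The Monotone Functional

The functional $\mathcal E=H+(1-\kappa)\Lambda+\kappa J$ is continuous on $\mathcal C$. Combining (20), (22), and (23) gives

$$\dot{\mathcal E}\ge\kappa(V-1-\log V)+\Big(\kappa-\frac qp\Big)\frac{2\Delta}{3V}.$$

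Both terms are nonnegative, because $\kappa-q/p=\nu q/p>0$.

If $\mathcal E$ is constant on an orbit, then $V=1$ and $\Delta=0$ along it. Thus $\rho=G=\gamma=1$, so $m'=m^2/\alpha$. This integrates to $K(t)=-\alpha\log(1-m(0)t/\alpha)$, and the orbit is the fixed point $\Gamma_\alpha^\circ$. ∎
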